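\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\em Proof.}\ }{\hfill$\square$\par\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\mathrm{Re}}

\begin{document}

\title{Optimal data size for the inference of interacting waves at any temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The worst-case number of independent equilibrium configurations needed to reconstruct the interaction network of $N$ waves from their phases is determined, up to constant factors, at every temperature. In units of the temperature, let the couplings acting on each mode have total modulus at most $\lambda$, and let the non-zero ones have modulus at least $\kappa$, with $\kappa/\lambda$ below a fixed constant. For the XY model with Hermitian couplings the answer is $\max(1,\lambda)^3\kappa^{-2}\ln N$. On cooling it grows linearly in the inverse temperature, whereas for Ising spins it grows exponentially. The exponent $3$ drops to $2$, and the growth disappears, for unfrustrated couplings and for spins with three or more components. For the network of $k$-wave mixing terms the exponent is $k+1$. Restricting the phases to $p\geq3$ values costs a further factor $\exp\Theta(\lambda/p^2)$. The optimal procedure includes an exhaustive search. A polynomial time procedure needs at most one more factor $\max(1,\lambda)$.
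\end{abstract}
\maketitle

The XY model is the basic statistical description of a set of coupled phases. With complex couplings and with four-body terms it describes the modes of ordered and random lasers \cite{Gordon02,Antenucci15}, and the same distribution is fitted to the phases of neural oscillations \cite{Cadieu10,Klein20}. In these applications the couplings are unknown and have to be inferred from measured configurations.

Tyagi, Pagnani, Antenucci, Ib\'a\~nez Berganza and Leuzzi \cite{Tyagi15} derived mean-field inversion formulas for Hermitian couplings. Their simulations, several of them well below the critical temperature, show true and missing links separating as the data size grows. They pointed to clock models as a further application and to nonlinear waves as the most interesting one. Pseudolikelihood methods for the linear and the nonlinear problem followed \cite{Tyagi16,Marruzzo17}, as did interaction screening \cite{Perley25}. Behind all these methods lies one question: how many configurations are needed to tell links from non-links, and how does this number depend on the temperature?

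For Ising spins the worst-case data size is logarithmic in $N$ and exponential in the total coupling acting on a site \cite{Santhanam12,Vuffray16,Klivans17}. For Gaussian variables it is independent of the overall scale of the couplings \cite{Misra20}. Much less is known for other continuous variables. Shah, Shah and Wornell \cite{Shah21} treat bounded pairwise models, angular ones included, with a data size logarithmic in $N$ but exponential in the connectivity. Bounds of the type of Ref.~\cite{Lin16} assume incoherence conditions on the unknown distribution. For polynomial energies, score matching has guarantees that are polynomial in the coupling strength, but also in $N$ \cite{Pabbaraju23,Smedira26}. Ref.~\cite{Smedira26} lists information-theoretic bounds for continuous exponential families as an open problem.

In the present work we answer the question for interacting phases, with matching upper and lower bounds. We assume independent equilibrium data and known bounds on the couplings. Nothing is assumed on the topology or on the thermodynamic phase. At large inverse temperature $\beta$, with the bounds on the physical couplings held fixed, the worst-case data size is of order
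\begin{center}
\begin{tabular}{ll}
$\beta\ln N$ & for linear waves (XY model),\\
$\ln N$ & for unfrustrated linear waves and for Heisenberg spins,\\
$\beta^{k-1}\ln N$ & for $k$-wave mixing,\\
$\beta^{k-1}e^{\Theta(\beta/p^2)}\ln N$ & for its $p$-clock version, $p\geq3$.
\end{tabular}
\end{center}
The first line has a simple origin. Phases fluctuate by about $\beta^{-1/2}$. A link whose two ends are locked in quadrature carries a current but has no stiffness. A change of the couplings that only sends a current around a loop is therefore invisible in the spin-wave approximation. It first shows up at third order, with size $\beta\cdot\beta^{-3/2}$, and of order $\beta$ measurements are needed to see it. The main task is to prove that no network hides its links better than this.

The paper is organized as follows: in Sec.~\ref{sec:model} we define the models and state the results. In Sec.~\ref{sec:rot} we derive an inference formula and bound its error. In Sec.~\ref{sec:rec} we apply it to the various kinds of couplings. In Sec.~\ref{sec:small} we prove that no method can succeed on smaller data sets, and Sec.~\ref{sec:conc} contains our conclusions.

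\section{Model with complex couplings and multi-wave interactions}
\label{sec:model}

Each phase $\phi_a$, $a=1,\ldots,N$, takes values in $\Omega_p$. This is the circle for $p=\infty$, in which case $1/p=0$, and the group of multiples of $2\pi/p$ modulo $2\pi$ for an integer $p\geq3$. Integrals are taken with respect to the uniform probability on $\Omega_p^N$.

Fix an order $k\geq2$. For each $\ell\leq k$ fix signs $\sigma_{\ell,1}=1$ and $\sigma_{\ell,2},\ldots,\sigma_{\ell,\ell}\in\{\pm1\}$, with $\sigma_{2,2}=-1$. For a set of sites $A=\{a_1<\cdots<a_\ell\}$ put $\phi_A=\sum_l\sigma_{\ell,l}\phi_{a_l}$. The inverse temperature is absorbed in the couplings $J_A=J_A^R+\ii J_A^I$, and the Hamiltonian is ${\cal H}=-U$, with
\begin{equation}
U(\phi)=\sum_{1\leq|A|\leq k}\left[J_A^R\cos\phi_A+J_A^I\sin\phi_A\right]
=\sum_A\re\left(J_Ae^{-\ii\phi_A}\right).
\label{eq:U}
\end{equation}
Averages over $\rho=e^U/\int e^U$ are written $\langle\ldots\rangle$. The terms with $|A|=1$ are external fields. For $k=2$ this is the Hermitian model of Ref.~\cite{Tyagi15}. For $k=4$ and signs $(+,-,-,+)$ it describes four-wave mixing.

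The {\em width} of the model is $\max_a\sum_{A\ni a}|J_A|$. Its {\em network} is the collection of sets $A$ with $|A|=k$ and $J_A\neq0$. Let ${\cal M}(\lambda,\kappa)$ be the class of models of width at most $\lambda$ in which every non-zero $J_A$ with $|A|\geq2$ has modulus at least $\kappa$. A model is {\em unfrustrated} if there is an $\alpha\in\Omega_p^N$, not known to the observer, such that $J_A=|J_A|e^{\ii\alpha_A}$ for all $A$. Ferromagnets are the case $\alpha=0$.

\subsection{Optimal data size}

For a class of models, let $n^*$ be the smallest $n$ with the following property. Some procedure, given $n$ independent configurations drawn from $\rho$, returns the exact network with probability at least $1-\delta$, for every model in the class. The procedure may be randomized and may depend on the class. We assume $N\geq\max(2k,6)$ and $0<\delta\leq1/4$, and write
\[
\Lambda=\max(1,\lambda),\qquad L=\ln(N/\delta).
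\]
The positive constants $c_0,c,C$ depend only on $k$ (only on $m$ for vector spins). The values of $c$ and $C$ may change from line to line.

\begin{theorem}
\label{th:main}
Let $0<\kappa\leq c_0\lambda$ and $3\leq p\leq\infty$. For the class ${\cal M}(\lambda,\kappa)$,
\begin{equation}
c\,e^{c\lambda/p^2}\,\frac{\Lambda^{k+1}}{\kappa^2}\,L\;\leq\;n^*\;\leq\;
C\,e^{C\lambda/p^2}\,\frac{\Lambda^{k+1}}{\kappa^2}\,L .
\label{eq:main}
\end{equation}
For $k=2$ and $p=\infty$ the same bounds hold for the subclass with real couplings and no fields.
\end{theorem}

The connectivity does not appear in Eq.~(\ref{eq:main}). Taking $\lambda$ and $\kappa$ proportional to $\beta$ gives the law $\beta^{k-1}$. In this scaling a clock model has a data size polynomial in $\beta$ exactly when $\beta/p^2=O(\ln\beta)$. The next result shows that, for pair interactions, the growth with $\beta$ is an effect of frustration in the plane.

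\begin{theorem}
\label{th:unfr}
Let $0<\kappa\leq c_0\lambda$.

(i) Suppose that $\sum_l\sigma_{k,l}=0$, as for linear waves and four-wave mixing. For the unfrustrated models in ${\cal M}(\lambda,\kappa)$, Eq.~(\ref{eq:main}) holds with $\Lambda^k$ in place of $\Lambda^{k+1}$.

(ii) Let the spins $\vec s_i$ be unit vectors with $m\geq3$ components, and let $U=\sum_{i<j}J_{ij}\,\vec s_i\cdot\vec s_j$. For real couplings of either sign, with width at most $\lambda$ and non-zero moduli at least $\kappa$, one has $c\Lambda^2L/\kappa^2\leq n^*\leq C\Lambda^2L/\kappa^2$.
\end{theorem}

These upper bounds use a search over the possible neighborhoods of each site. The search can be avoided at the price of at most one power of $\Lambda$.

\begin{theorem}
\label{th:fast}
Consider the models (\ref{eq:U}) of width at most $\lambda$, and let $0<\epsilon\leq\Lambda$. With $O(nN^k)$ operations on real numbers, all $J_A$ with $|A|=k$ can be estimated to within $\epsilon$, with probability at least $1-\delta$, in each of the following cases:

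(i) $n\geq Ce^{C\lambda/p^2}\Lambda^{k+2}\epsilon^{-2}L$, with no sparsity assumption;

(ii) $n\geq Ce^{C\lambda/p^2}\left[\Lambda^{k+1}\epsilon^{-2}+d^2\Lambda^k\ln^2(2\Lambda)\right]L$, if only terms with $|A|=k$ are present and each site is known to belong to at most $d$ of them.
\end{theorem}

\section{Inference from small rotations of the phases}
\label{sec:rot}

We compare each measured configuration with copies in which a few phases are rotated by an angle $t$ of the size of a thermal fluctuation. For $p=\infty$ take $t=\Lambda^{-1/2}$. For finite $p$ take the smallest multiple of $2\pi/p$ that is at least $\Lambda^{-1/2}$. In both cases
\begin{equation}
\Lambda^{-1/2}\leq t\leq2\pi/3,\qquad R\equiv1+\Lambda t^2\leq C(1+\lambda/p^2).
\label{eq:t}
\end{equation}
The letter $B$ stands for a factor $e^{CR}$ and may change from line to line. For continuous phases it is a constant.

Let $v$ be a vector of integer multiples of $t$ with $\sum_a|v_a|\leq(k+1)t$, and put $E_v(\phi)=U(\phi+v)-U(\phi)$. A change of variables gives, for every bounded $f$,
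\begin{equation}
\langle e^{E_v}f\rangle=\langle f(\cdot-v)\rangle .
\label{eq:shift}
\end{equation}
We regard $U$ as a function of real angles also when $p$ is finite. Its second derivatives are bounded by $\Lambda$, so $E_v+E_{-v}\geq-(k+1)^2R$. Together with Eq.~(\ref{eq:shift}) this yields
\begin{equation}
e^{|E_v|}\leq B\left(e^{E_v}+e^{E_{-v}}\right),\qquad\langle e^{|E_v|}\rangle\leq B .
\label{eq:tail}
\end{equation}

\subsection{Comparison of neighboring configurations}

Let $T_af(\phi)=f(\phi+te_a)$, where $e_a$ is the $a$-th unit vector. Errors will be measured by the truncated moments
\[
[f]=\langle\min(1,f^2)\rangle,\qquad
[f]_a=\int\rho_a\min(1,f^2),\qquad\rho_a=\min(\rho,T_a\rho).
\]
They satisfy $[f]_a\leq[f]$ and $[f_1+\cdots+f_j]\leq j\sum_l[f_l]$. We say that a real function has {\em degree one} if it is a combination of $1$, $\cos\phi_a$ and $\sin\phi_a$ in each angle separately.

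The ratio $T_a\rho/\rho$ can be exponentially large in $\sqrt\Lambda$. On functions of degree one, however, a rotation costs only a factor $B$. This is what removes the exponential dependence on the temperature.

\begin{lemma}
\label{lem:shift}
If $f$ has degree one, then $[T_a^jf]\leq B[f]_a\leq B[f]$ for $j=-1,0,1$.
\end{lemma}

\begin{proof}
Fix $\phi$ and let $f_l=f(\phi+lte_a)$. Since $f$ has degree one,
\[
f_{l+3}-f_l=(1+2\cos t)(f_{l+2}-f_{l+1}).
\]
Hence $f_j$ is a linear combination of $f_0,f_1,f_2$, and also of $f_{-3},f_{-2},f_{-1}$, with coefficients bounded by an absolute constant.

We use the triple that lies in the direction of increasing probability. By Taylor's formula,
\[
U(\phi+lte_a)\geq U(\phi)+lt\,\partial_aU(\phi)-l^2R/2 .
\]
If $\partial_aU(\phi)\geq0$, this gives $\rho_a(\phi+lte_a)\geq e^{-9R/2}\rho(\phi)$ for $l=0,1,2$. If $\partial_aU(\phi)<0$, it gives the same for $l=-3,-2,-1$. In both cases
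\[
\rho(\phi)\min(1,f_j^2)\leq B\sum_{l=-3}^{2}\rho_a(\phi+lte_a)\min(1,f_l^2).
\]
On integrating over $\phi$, each term of the sum gives $[f]_a$.
\end{proof}

\subsection{Logistic regression approach}
\label{sec:pilot}

The first step is a rough estimate of the single-site increments $E_a=(T_a-1)U$. We obtain it by learning to distinguish data from rotated data, as in Bennett's acceptance ratio method \cite{Bennett76} and in conditional noise-contrastive estimation \cite{Ceylan18}.

Fix a site $a$. For each configuration $\phi$ toss a fair coin $y=\pm1$. Set $\psi=\phi-te_a$ if $y=1$ and $\psi=\phi$ if $y=-1$. The pair $(\psi,y)$ has density $T_a\rho(\psi)/2$ for $y=1$ and $\rho(\psi)/2$ for $y=-1$. The conditional law of $y$ is therefore
\begin{equation}
P_\theta(y|\psi)=\frac{1}{1+e^{-y\,\theta\cdot X(\psi)}},\qquad\theta\cdot X=E_a .
\label{eq:logit}
\end{equation}
Here $\theta$ lists the numbers $J_A^R,J_A^I$ with $A\ni a$, and $X$ lists the functions $(T_a-1)\cos\phi_A$ and $(T_a-1)\sin\phi_A$. These vectors have dimension $M\leq2N^{k-1}$, and $\|\theta\|_1\leq2\Lambda$, $\|X\|_\infty\leq t$.

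A {\em pilot} is a choice of one vector $\tilde\theta$ for each site. The choices at different sites need not be consistent with each other. We define
\[
\tilde E_a=\tilde\theta\cdot X,\qquad r_a=E_a-\tilde E_a,\qquad\eta=\max_a[r_a].
\]
The residual $r_a$ has degree one. It is controlled by the squared Hellinger distance
\[
h^2(\tilde\theta)=1-\mathbb{E}\sqrt{P_{\tilde\theta}/P_\theta}
=\frac12\,\mathbb{E}\left(1-\sqrt{P_{\tilde\theta}/P_\theta}\right)^2,
\]
where $\mathbb{E}$ averages over $(\psi,y)$. Indeed, $r_a(\psi)$ is the difference between the values of $\ln(P_\theta/P_{\tilde\theta})$ at $y=1$ and at $y=-1$. One of these values has modulus at least $|r_a|/2$. For that $y$ the square above is at least $c\min(1,r_a^2)$, and the density of $(\psi,y)$ is at least $\rho_a/2$. Thus $h^2\geq c[r_a]_a$, and Lemma~\ref{lem:shift} gives
\begin{equation}
[r_a]\leq B\,h^2(\tilde\theta).
\label{eq:hell}
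\end{equation}

\begin{lemma}
\label{lem:pilot}
From $n$ configurations one can compute a pilot that satisfies, with probability at least $1-\delta$,

(i) $\eta\leq Bd(L+\ln n)/n$, if each site is known to belong to at most $d$ non-zero terms;

(ii) $\eta\leq Bw\Lambda^{-1/2}\sqrt{L/n}$, if at each site a vector $\theta^0$ with $\|\theta-\theta^0\|_1\leq w$ is known. In this case $O(nN^k)$ operations suffice.
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:hell}) it is enough to bound $h^2$ at one site, with failure probability $\delta/N$. The data are $(X^\mu,y^\mu)$, $\mu=1,\ldots,n$.

(i) We maximize the likelihood over a finite list of candidates. A grid in $\theta$ would cost a factor $\ln\lambda$. We therefore build the list from the data, using the ideas of sample compression \cite{Littlestone86} and of barycentric spanners \cite{Awerbuch08}.

We may assume $n\geq4d$, because $\eta\leq1$. Eq.~(\ref{eq:tail}) for $v=\pm te_a$ gives $\mathbb{E}e^{|\theta\cdot X|}\leq B$. Hence, with $G=C(R+L+\ln n)$,
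\begin{equation}
|\theta\cdot X^\mu|\leq G\quad\mbox{for all }\mu,
\label{eq:G}
\end{equation}
except with probability $\delta/2N$. A {\em label} consists of an integer $0\leq\ell\leq2d$, a set $S$ of $\ell$ coordinates, a set $I$ of $\ell$ data indices, and numbers $b_\mu\in[-G,G]$, $\mu\in I$, that are multiples of $1/(2dn)$. Its candidate is the vector $\theta'$ supported on $S$ that solves $\theta'\cdot X^\mu=b_\mu$ for $\mu\in I$, provided the solution is unique. There are at most $e^{CdG}$ labels. Let $\tilde\theta$ be a candidate of largest likelihood.

Under Eq.~(\ref{eq:G}) one candidate is close to the truth. Consider the matrix with rows $X^\mu$, restricted to the support of $\theta$, and let $\ell$ be its rank. Choose $\ell$ independent columns $S$. The vector $(\theta\cdot X^\mu)_\mu$ lies in their span. Choose $\ell$ rows $I$ that maximize the modulus of the minor with columns $S$. By Cramer's rule, every row restricted to $S$ is a combination of these rows with coefficients of modulus at most one. Rounding $\theta\cdot X^\mu$ towards zero for $\mu\in I$ therefore gives a candidate with $|(\theta'-\theta)\cdot X^\mu|\leq1/n$ for all $\mu$. The logarithm of (\ref{eq:logit}) is $1$-Lipschitz in $\theta\cdot X$. It follows that
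\begin{equation}
\prod_{\mu}\sqrt{P_{\tilde\theta}/P_\theta}\geq e^{-1/2},
\label{eq:lr}
\end{equation}
where the $\mu$-th factor is evaluated at the $\mu$-th data point.

Now fix a label and condition on the data in $I$. This fixes the candidate $\theta'$, if there is one. The product of $\sqrt{P_{\theta'}/P_\theta}$ over $\mu\notin I$ has mean $(1-h^2)^{n-\ell}\leq e^{-nh^2/2}$. By Markov's inequality and a union bound, except with probability $\delta/2N$, this product is at most $\exp[CdG-nh^2(\theta')/2]$ for every label. Under Eq.~(\ref{eq:G}), each factor with $\mu\in I$ is at most $(1+e^G)^{1/2}$. Comparison with Eq.~(\ref{eq:lr}) gives $h^2(\tilde\theta)\leq CdG/n$, as required.

(ii) We use multiplicative weights, as Ref.~\cite{Klivans17} does for Ising spins. The standard regret bound \cite[Theorem 2.2]{Cesa06} reads as follows. For $n$ linear losses with coefficients in $[-g,g]$ on a simplex with $2M$ vertices, the total loss of the algorithm exceeds that of any fixed point by at most $g\sqrt{2n\ln2M}$.

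The ball $\|\theta'-\theta^0\|_1\leq w$ is the convex hull of $2M$ points. The loss $f_\mu(\theta')=-\ln P_{\theta'}(y^\mu|\psi^\mu)$ is convex, and its gradient has sup norm at most $t$. Running the algorithm on the linearized losses produces iterates $\theta^\mu$, each depending only on the earlier data, such that
\[
\sum_\mu\left[f_\mu(\theta^\mu)-f_\mu(\theta)\right]\leq wt\sqrt{2n\ln2M}.
\]
Each summand has modulus at most $2wt$. By Azuma's inequality and convexity, the mean $\tilde\theta$ of the iterates satisfies $\mathbb{E}\ln(P_\theta/P_{\tilde\theta})\leq Cwt\sqrt{L/n}$, except with probability $\delta/N$. The left side is at least $2h^2(\tilde\theta)$, and $t\leq\sqrt{R/\Lambda}$. Each iteration costs $O(M)$ operations.
\end{proof}

\subsection{Reweighted averages and inference formula}
\label{sec:formula}

The pilot has errors of order $\sqrt\eta$. The second step reduces their effect to order $\eta$. Corrections of this kind are known for Gaussian models \cite{Ren15} and for score matching \cite{Yu20}. Ours is a weighted and truncated form of the variational estimate of relative entropy of Ref.~\cite{Nguyen10}. Lemma~\ref{lem:shift} is what makes its error uniform in the temperature.

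Fix $A=\{a_1<\cdots<a_k\}$. Let $V_A$ be the set of vectors $v=t\sum_lj_le_{a_l}$ with $j_1\in\{0,1,2\}$ and $j_2,\ldots,j_k\in\{0,1\}$. For each $v\in V_A$ fix a path from $0$ to $v$ made of at most $k+1$ steps $te_a$. This writes $E_v$ as a sum of translates of the $E_a$. Let $\tilde E_v$ be the same sum with $\tilde E_a$ in place of $E_a$, and let $r_v=E_v-\tilde E_v$. A bounded number of applications of Lemma~\ref{lem:shift} gives
\begin{equation}
[r_v]\leq B\eta,\qquad[r_v(\cdot\pm v)]\leq B\eta .
\label{eq:rv}
\end{equation}

Let $\chi(\phi)$ be the indicator of the event that $|\tilde E_v(\phi)|\leq K$ for all $v\in V_A$. Here $K=C_1R$, with $C_1$ a large constant. Given for each $A$ a known complex function $F$ with $|F|\leq1$, define the observables
\begin{equation}
Y_v(\phi)=\left(\chi Fe^{-\tilde E_v}\right)(\phi-v)+\chi(\phi)F(\phi)\left(\tilde E_v(\phi)-1\right).
\label{eq:Y}
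\end{equation}
A bar denotes the empirical mean over $n$ new configurations, independent of the pilot.

\begin{lemma}
\label{lem:corr}
Let ${\cal E}=\eta+\sqrt{L/n}$. There is a factor $B$ such that, if ${\cal E}\leq1/B$, the following holds with probability at least $1-\delta$. For all $A$ with $|A|=k$ and all $v\in V_A$,
\begin{equation}
\left|\bar Y_v-\langle\chi FE_v\rangle\right|\leq B{\cal E},\qquad
|\bar\chi-\langle\chi\rangle|\leq B{\cal E},
\label{eq:corr}
\end{equation}
and moreover $\langle\chi\rangle\geq3/4$ and $\bar\chi\geq1/2$.
\end{lemma}

\begin{proof}
If $\chi=0$, then $|E_v|>K-1$ or $|r_v|>1$ for some $v$. By Eqs.~(\ref{eq:tail}) and (\ref{eq:rv}) this has probability at most $B(e^{-K}+\eta)$, with $B$ independent of $K$. We fix $C_1$, and then require $\eta$ to be small enough, so that this is at most $1/4$. Any smaller positive constant could be obtained in the same way.

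By Eq.~(\ref{eq:shift}), the first term of $Y_v$ has mean $\langle\chi Fe^{r_v}\rangle$. Hence
\[
\langle Y_v\rangle-\langle\chi FE_v\rangle=\langle\chi F\,(e^{r_v}-1-r_v)\rangle .
\]
For real $r$ one has $0\leq e^r-1-r\leq e^{|r|}\min(1,r^2)$. Where $\chi=1$ one has $|r_v|\leq K+|E_v|$. Using Eqs.~(\ref{eq:tail}), (\ref{eq:shift}) and (\ref{eq:rv}) in this order,
\begin{eqnarray*}
\left|\langle Y_v\rangle-\langle\chi FE_v\rangle\right|
&\leq&B\left\langle\left(e^{E_v}+e^{E_{-v}}\right)\min(1,r_v^2)\right\rangle\\
&=&B\left([r_v(\cdot-v)]+[r_v(\cdot+v)]\right)\leq B\eta .
\end{eqnarray*}
Finally, $|Y_v|\leq e^K+K+1\leq B$. By Hoeffding's inequality and a union bound over at most $CN^k$ observables, all the empirical means lie within $B\sqrt{L/n}$ of their expectations.
\end{proof}

It remains to isolate $J_A$. Define the coefficients $c_v$ by
\begin{equation}
\left(T_{a_1}-e^{\ii t}\right)\prod_{a\in A}(T_a-1)\,f=\sum_{v\in V_A}c_v\,f(\cdot+v).
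\label{eq:stencil}
\end{equation}
They are bounded and sum to zero. Every term of $U$ other than the one indexed by $A$ misses a site of $A$, so the product annihilates it. The first factor annihilates $e^{\ii\phi_A}$. Therefore, for every configuration,
\[
\sum_vc_vE_v=\gamma J_Ae^{-\ii\phi_A},\qquad
\gamma=-\ii\sin t\prod_{l=1}^k\left(e^{-\ii\sigma_{k,l}t}-1\right).
\]
Choosing $F=e^{\ii\phi_A}$ we obtain $\sum_vc_v\langle\chi FE_v\rangle=\gamma J_A\langle\chi\rangle$. This leads to the inference formula
\begin{equation}
\hat J_A=\frac{1}{\gamma\bar\chi}\sum_{v\in V_A}c_v\bar Y_v .
\label{eq:Jhat}
\end{equation}
By Eq.~(\ref{eq:t}), $|\gamma|\geq ct^{k+1}\geq c\Lambda^{-(k+1)/2}$ and $|\gamma J_A|\leq\Lambda t^{k+1}\leq B$. On the event of Lemma~\ref{lem:corr} we thus have $|\sum_vc_v\bar Y_v-\gamma J_A\bar\chi|\leq B{\cal E}$, and
\begin{equation}
\max_{|A|=k}|\hat J_A-J_A|\leq B\Lambda^{(k+1)/2}\left(\eta+\sqrt{L/n}\right).
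\label{eq:err}
\end{equation}

\section{Reconstruction of the interaction network}
\label{sec:rec}

We now prove the upper bounds. We use $n$ configurations for the pilot and $n$ more for the correction. Each step is run with failure probability $\delta/2$, which only changes the constants.

\subsection{Arbitrary complex couplings}
\label{sec:arb}

In ${\cal M}(\lambda,\kappa)$ each site belongs to at most $d=\min(N^{k-1},\lfloor\lambda/\kappa\rfloor+1)$ non-zero terms. For an exponent $\nu\in\{k,k+1\}$ put
\[
\xi=\Lambda^{\nu/2}/\kappa\geq1,\qquad n=\lceil\Gamma\xi^2L\rceil,\qquad\Gamma\geq1 .
\]
We have $d\leq2\xi$, and also $d\ln\xi\leq C\xi L$. Indeed, if $\xi\leq N^{2k}$ then $\ln\xi\leq2kL$, and otherwise $d\leq\sqrt\xi$. Consequently $d(L+\ln n)\leq C\xi L\ln(2\Gamma)$. Lemma~\ref{lem:pilot}(i) then gives $\eta\leq B\ln(2\Gamma)/(\Gamma\xi)$, so that ${\cal E}\leq B/(\xi\sqrt\Gamma)$. For any prescribed factor $B$, a choice $\Gamma=e^{CR}$ therefore ensures
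\begin{equation}
{\cal E}\leq1/B,\qquad B\Lambda^{\nu/2}{\cal E}\leq\kappa/16 .
\label{eq:enough}
\end{equation}

Take $\nu=k+1$. By Eq.~(\ref{eq:err}), the network consists exactly of the sets with $|\hat J_A|>\kappa/2$. By Eq.~(\ref{eq:t}), $\Gamma\leq Ce^{C\lambda/p^2}$. This proves the upper bound of Theorem~\ref{th:main}.

\subsection{Unfrustrated couplings}

Here we omit the first factor in Eq.~(\ref{eq:stencil}). Since the signs sum to zero and $(e^{\ii t}-1)(e^{-\ii t}-1)=4\sin^2(t/2)$,
\[
\prod_{a\in A}(T_a-1)\,U=\left[2\sin(t/2)\right]^k|J_A|\cos(\phi_A-\alpha_A).
\]
The left side is a combination of the $E_v$ with bounded coefficients. Lemma~\ref{lem:corr}, with $F=e^{\ii\phi_A}$, thus provides an estimate of
\[
\Theta_A=|J_A|\left\langle\chi\,e^{\ii\phi_A}\cos(\phi_A-\alpha_A)\right\rangle
\]
with error at most $B\Lambda^{k/2}{\cal E}$. By Eq.~(\ref{eq:enough}) with $\nu=k$, this error is at most $\kappa/16$.

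On expanding the exponential, $e^{U(\phi+\alpha)}$ is a sum of characters with non-negative coefficients. Hence $\langle\cos2(\phi_A-\alpha_A)\rangle\geq0$, which is the first Ginibre inequality \cite{Ginibre70}. It follows that
\[
|\Theta_A|\geq\re\left(e^{-\ii\alpha_A}\Theta_A\right)
=|J_A|\langle\chi\cos^2(\phi_A-\alpha_A)\rangle\geq|J_A|\left(\frac12-\frac14\right).
\]
Since $\Theta_A=0$ when $J_A=0$, a threshold at $\kappa/8$ on the modulus of the estimate recovers the network. This is the upper bound of Theorem~\ref{th:unfr}(i).

\subsection{Spins with three or more components}

Take $t=c\Lambda^{-1/2}$ with $c$ small, so that $B$ is a constant. Let $T_{i,P}$ rotate $\vec s_i$ by the angle $t$ in the coordinate plane $P$. The proofs of Lemmas~\ref{lem:shift}--\ref{lem:corr} use only the following facts, all of which hold here:
\begin{itemize}
\item The rotations preserve the uniform measure, and they commute on different sites.
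\item As functions of the rotation angles, the energy and the residuals have degree one, and the second derivatives of $U$ are bounded by $\Lambda$.
\item The increment at a site is $\theta\cdot X$, where $\theta$ lists its couplings and $\|X\|_\infty\leq t$.
\end{itemize}
We compute a pilot for each site and each plane, and apply Lemma~\ref{lem:corr} to each pair $i<j$ and each pair of planes $P,P'$. We choose the constants so that $\langle\chi_{PP'}\rangle\geq1-m^{-4}$. One has
\[
(T_{i,P}-1)(T_{j,P'}-1)U=t^2J_{ij}F_{PP'},
\]
where $F_{PP'}=t^{-2}(T_{i,P}\vec s_i-\vec s_i)\cdot(T_{j,P'}\vec s_j-\vec s_j)$ has modulus at most one. Using $F=F_{PP'}$ and summing over the planes, we estimate $J_{ij}\sum_{P,P'}\langle\chi_{PP'}F_{PP'}^2\rangle$ with error at most $C\Lambda{\cal E}$.

Let $D_P$ be the generator of the rotations in $P$. Then $\sum_P(D_P\vec s)(D_P\vec s)^{\rm T}$ is the projector orthogonal to $\vec s$. The trace of the product of two such projectors gives
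\begin{equation}
\sum_{P,P'}F_{PP'}^2=m-2+(\vec s_i\cdot\vec s_j)^2+O(t)\geq\frac12 .
\label{eq:m}
\end{equation}
There are at most $m^4/4$ pairs of planes, so $\sum_{P,P'}\langle\chi_{PP'}F_{PP'}^2\rangle\geq1/4$. Eq.~(\ref{eq:enough}) with $\nu=2$ and a threshold at $\kappa/8$ prove the upper bound of Theorem~\ref{th:unfr}(ii). For $m=2$ the leading term of Eq.~(\ref{eq:m}) vanishes at quadrature, which is why planar spins behave differently.

\subsection{Reconstruction in polynomial time}

For Theorem~\ref{th:fast}(i) we use Lemma~\ref{lem:pilot}(ii) with $\theta^0=0$ and $w=2\Lambda$. Then ${\cal E}\leq B\sqrt{\Lambda L/n}$. For the stated $n$, and since $\epsilon\leq\Lambda$, the hypothesis of Lemma~\ref{lem:corr} holds and the right side of Eq.~(\ref{eq:err}) is at most $\epsilon$. The same pilot gives Eq.~(\ref{eq:enough}) when $n$ is multiplied by $\Lambda$, so it can also replace the search in Theorem~\ref{th:unfr}.

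For Theorem~\ref{th:fast}(ii) we iterate on fresh data, starting from $w=2\Lambda$. There will be at most $C\ln(2\Lambda)$ rounds. Sharing a failure probability $\delta/2$ among them replaces $L$ by some $L'\leq CL\ln(2\Lambda)$. Suppose that centers $\theta^0$ are known with a radius $w\geq\sqrt\Lambda$. A round with $n'$ configurations per step has ${\cal E}\leq Bw\Lambda^{-1/2}\sqrt{L'/n'}$. Choose $n'=\lceil e^{CR}d^2\Lambda^kL'\rceil$ with $C$ large. Then Eq.~(\ref{eq:err}) applies, and all errors are at most $\epsilon'=w/6d$.

Set to zero the estimates of modulus at most $\epsilon'$. All absent couplings are now estimated exactly, and the others to within $2\epsilon'$. The new centers are thus within $2\sqrt2\,d\epsilon'\leq w/2$ of the truth in $\ell_1$ norm. We halve $w$ and repeat until $w<\sqrt\Lambda$. A last round then has ${\cal E}\leq B\sqrt{L/n}$, and Eq.~(\ref{eq:err}) gives accuracy $\epsilon$ from $B\Lambda^{k+1}L/\epsilon^2$ configurations.

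It remains to count the operations in the correction step. Eq.~(\ref{eq:Y}) requires a bounded number of values $\tilde E_a(\phi+u)$, with $a\in A$ and $u$ supported on $A$. Write each phase factor $e^{\pm\ii u_b}$ as $1+(e^{\pm\ii u_b}-1)$ and expand. Each value becomes a combination of boundedly many partial sums of the pilot terms $\tilde J_{A'}e^{-\ii\phi_{A'}}$ of site $a$. A partial sum runs over the sets $A'$ that contain a given subset of $A$ with given signs. Each pilot term contributes to boundedly many of these sums, so all of them can be tabulated with $O(N^k)$ operations per configuration. This completes the proof of Theorem~\ref{th:fast}.

\section{Small data size behavior}
\label{sec:small}

We now prove the lower bounds. Consider a block with a bounded number of sites. Its reference weight is $e^{-gQ}$, where $Q\geq0$ and $g$ is a fixed fraction of $\lambda$. Its perturbed weight is $e^{-gQ+\kappa W}$, and the perturbation changes the network. Let $Z(g)=\int e^{-gQ}$. Fill the system with $b\geq cN$ disjoint reference blocks, and leave the remaining sites isolated. Call this model $0$, and call model $j$ the one in which only block $j$ is perturbed.

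\begin{lemma}
\label{lem:low}
Suppose that, for some $\nu\in\{k,k+1\}$,
\begin{equation}
Q\leq C,\qquad|W|\leq CQ^{\nu/2},\qquad Z(g/2)\leq CZ(g),
\label{eq:hyp}
\end{equation}
and that $Q\geq8/p^2$ wherever $Q\neq0$. If $\kappa\leq c_0\lambda$, then every class containing the models $0,\ldots,b$ has $n^*\geq c\,e^{c\lambda/p^2}\Lambda^\nu L/\kappa^2$.
\end{lemma}

\begin{proof}
Since $\nu\geq2$ we have $|W|\leq CQ$, so $2\kappa|W|\leq gQ/8$ for $c_0$ small. We also have $Q^\nu\leq C\Lambda^{-\nu}e^{gQ/8}$, and $1\leq e^{gQ/4-2g/p^2}$ wherever $W\neq0$. Hence
\[
\left(e^{\kappa W}-1\right)^2\leq\kappa^2W^2e^{2\kappa|W|}
\leq C\kappa^2\Lambda^{-\nu}e^{-2g/p^2}e^{gQ/2}.
\]
In the reference block $\langle e^{gQ/2}\rangle_0=Z(g/2)/Z(g)\leq C$. By Jensen's inequality, $\langle e^{\kappa W}\rangle_0\geq\langle e^{-gQ/2}\rangle_0\geq c$. The chi-square divergence of model $j$ from model $0$ therefore satisfies
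\[
\Delta=\frac{{\rm Var}_0(e^{\kappa W})}{\langle e^{\kappa W}\rangle_0^2}
\leq C\kappa^2\Lambda^{-\nu}e^{-2g/p^2}.
\]
Suppose that a procedure succeeds with $n$ configurations. The $b+1$ networks are distinct. Under model $0$, the network of some model $j\geq1$ is thus returned with probability at most $\delta/b$. Under model $j$ it is returned with probability at least $3/4$. The Cauchy--Schwarz inequality gives $(3/4)^2\leq(1+\Delta)^n\delta/b$. Hence $n\Delta\geq\ln(9b/16\delta)\geq cL$.
\end{proof}

\subsection{Complex and unfrustrated couplings}

Take $2k$ sites, ordered as $1,1',\ldots,k,k'$. Consider the $2^k$ sets that contain one site of each pair, and let $A'=\{1',\ldots,k'\}$. With the sum running over these sets, define
\begin{eqnarray}
Q&=&\sum_{A\neq A'}(1-\cos\phi_A),\qquad g=2^{-k}\lambda,\nonumber\\
W&=&\re\Bigl[\zeta\prod_{l=1}^k\left(e^{-\ii\sigma_{k,l}\phi_{l'}}-e^{-\ii\sigma_{k,l}\phi_l}\right)\Bigr],\qquad|\zeta|=1 .
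\label{eq:block}
\end{eqnarray}
The perturbation turns the couplings $g$ into $g\pm\kappa\zeta$ and creates the new coupling $J_{A'}=\kappa\zeta$. For $\kappa\leq g/2$ all the models belong to ${\cal M}(\lambda,\kappa)$.

Put $x_0=\phi_{\{1,\ldots,k\}}$ and $x_l=\sigma_{k,l}(\phi_{l'}-\phi_l)$, reduced to $(-\pi,\pi]$. Under the uniform measure these $k+1$ angles are independent and uniform on $\Omega_p$. Modulo $2\pi$, each $\phi_A$ is $x_0$ plus a sum of some of the $x_l$. Since $x_0$ and all the $x_0+x_l$ occur in $Q$, we have $c|x|^2\leq Q\leq C|x|^2$.

The average of $e^{-gx_0^2}$ over $\Omega_p$ is within constant factors of $\max(1/p,(1+g)^{-1/2})$. Thus $Z(g)$ is within constant factors of the $(k+1)$-th power of this quantity, and $Z(g/2)\leq CZ(g)$ uniformly in $p$. A non-zero value of $Q$ is at least $1-\cos(2\pi/p)\geq8/p^2$. Finally,
\[
W=\re\Bigl[\zeta e^{-\ii x_0}\prod_l\left(e^{-\ii x_l}-1\right)\Bigr]
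=\re\left[\zeta(-\ii)^k\right]x_1\cdots x_k+O(|x|^{k+1}).
\]

Choose $\zeta=\ii$ for even $k$ and $\zeta=1$ for odd $k$. The leading term vanishes, so Eq.~(\ref{eq:hyp}) holds with $\nu=k+1$. This proves the lower bound in Eq.~(\ref{eq:main}). For $k=2$ the perturbation is a current around the loop $1,2,1',2'$.

With $\zeta=1$ all couplings are non-negative, and Eq.~(\ref{eq:hyp}) holds with $\nu=k$. This proves the lower bound of Theorem~\ref{th:unfr}(i).

These blocks contain only terms of order $k$, at most $2^{k-1}$ per site. Taking $\kappa=3\epsilon$ shows that, for continuous phases, the first term in Theorem~\ref{th:fast}(ii) is optimal whenever $d\geq2^{k-1}$ and $\epsilon\leq c_0\lambda/3$.

\subsection{Real couplings in zero external field}

Let $k=2$, $p=\infty$ and $g=\lambda/4$. In both remaining cases we use
\[
W=(\vec s_{1'}-\vec s_1)\cdot(\vec s_{2'}-\vec s_2),\qquad
Q_0=2-\vec s_1\cdot\vec s_{1'}-\vec s_2\cdot\vec s_{2'} .
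\]
The perturbation creates four links with couplings $\pm\kappa$. The widths below are at most $3g+2\kappa\leq\lambda$.

For $m\geq3$ take $Q=Q_0$. Then $|W|\leq Q$, and $Z(g)$ is within constant factors of $(1+g)^{-(m-1)}$. Lemma~\ref{lem:low} with $\nu=2$ gives the lower bound of Theorem~\ref{th:unfr}(ii).

For planar spins, $\vec s=(\cos\phi,\sin\phi)$, we add a frustrated square that locks the sites $1$ and $2$ in quadrature:
\[
Q=Q_0+2\sqrt2-\vec s_3\cdot(\vec s_1+\vec s_2)-\vec s_4\cdot(\vec s_1-\vec s_2).
\]
Put $\omega=\phi_1-\phi_2$ and $x_l=\phi_{l'}-\phi_l$ for $l=1,2$. Let $a_\pm=|\vec s_1\pm\vec s_2|$, so that $a_++a_-=2\sqrt{1+|\sin\omega|}$. Let $x_3$ and $x_4$ be the angles of $\vec s_3$ and $\vec s_4$, measured from $\vec s_1+\vec s_2$ and $\vec s_1-\vec s_2$ respectively. Then
\[
Q=Q_0+a_+(1-\cos x_3)+a_-(1-\cos x_4)+2\sqrt2-2\sqrt{1+|\sin\omega|}.
\]
Modulo global rotations, $Q$ is a smooth non-negative function on a five-dimensional torus. The last formula shows that it has exactly two zeros, at $\omega=\pm\pi/2$ and $x=0$, and that both are non-degenerate. Hence $Q$ is within constant factors of the squared distance to these zeros, and $Z(g)$ is within constant factors of $(1+g)^{-5/2}$. Moreover,
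\[
W=4\sin\frac{x_1}{2}\,\sin\frac{x_2}{2}\,\cos\left(\omega+\frac{x_1-x_2}{2}\right)
\]
vanishes to third order at both zeros. Lemma~\ref{lem:low} applies with $\nu=3$, which completes the proof of Theorem~\ref{th:main}.

\section{Conclusions}
\label{sec:conc}

We have determined the worst-case data size for the inverse XY problem and for its multi-wave generalization, simultaneously in the number of modes, the width and the weakest coupling. The exponential cost of low temperatures, familiar from Ising spins, comes from discreteness: it appears when the spacing of the allowed phases exceeds their thermal fluctuations. For continuous phases the cost is a power of the inverse temperature. For linear waves and four-wave mixing, exactly one unit of its exponent is due to frustration. Eq.~(\ref{eq:Jhat}) followed by a threshold attains the bound of Theorem~\ref{th:main}, and it returns exact zeros on the missing links.

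Some questions remain. We do not know whether the optimal data size can always be reached in a time polynomial in $N$ with an exponent independent of the connectivity. For clock models the two constants in the exponential do not match. For $k>2$ we recover the terms of order $k$, in the presence of unknown terms of lower order, but not the latter. Finally, we have assumed that all phases are measured exactly and that amplitudes are quenched. Noisy phases and fluctuating amplitudes are the natural next step towards optical experiments.

\section*{Bibliography}

\begin{thebibliography}{99}
\bibitem{Gordon02} Gordon A and Fischer B 2002 {\em Phys. Rev. Lett.} {\bf 89} 103901
\bibitem{Antenucci15} Antenucci F, Conti C, Crisanti A and Leuzzi L 2015 {\em Phys. Rev. Lett.} {\bf 114} 043901
\bibitem{Cadieu10} Cadieu C F and Koepsell K 2010 {\em Neural Comput.} {\bf 22} 3107
\bibitem{Klein20} Klein N, Orellana J, Brincat S, Miller E K and Kass R E 2020 {\em Ann. Appl. Stat.} {\bf 14} 635
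\bibitem{Tyagi15} Tyagi P, Pagnani A, Antenucci F, Ib\'a\~nez Berganza M and Leuzzi L 2015 Inference for interacting linear waves in ordered and random media, arXiv:1502.00085
\bibitem{Tyagi16} Tyagi P, Marruzzo A, Pagnani A, Antenucci F and Leuzzi L 2016 {\em Phys. Rev. B} {\bf 94} 024203
\bibitem{Marruzzo17} Marruzzo A, Tyagi P, Antenucci F, Pagnani A and Leuzzi L 2017 Inverse problem for multi-body interaction of nonlinear waves {\em Sci. Rep.} {\bf 7} 3463
\bibitem{Perley25} Perley A S and Coleman T P 2025 Graphical models and efficient inference methods for multivariate phase probability distributions, arXiv:2504.00459
\bibitem{Santhanam12} Santhanam N P and Wainwright M J 2012 {\em IEEE Trans. Inf. Theory} {\bf 58} 4117
\bibitem{Vuffray16} Vuffray M, Misra S, Lokhov A Y and Chertkov M 2016 Interaction screening: efficient and sample-optimal learning of Ising models {\em Proc. NeurIPS}
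\bibitem{Klivans17} Klivans A and Meka R 2017 Learning graphical models using multiplicative weights {\em Proc. FOCS}
\bibitem{Misra20} Misra S, Vuffray M and Lokhov A Y 2020 Information theoretic optimal learning of Gaussian graphical models {\em Proc. COLT}
\bibitem{Shah21} Shah A, Shah D and Wornell G W 2020 On learning continuous pairwise Markov random fields, arXiv:2010.15031
\bibitem{Lin16} Lin L, Drton M and Shojaie A 2016 {\em Electron. J. Stat.} {\bf 10} 806
\bibitem{Pabbaraju23} Pabbaraju C, Rohatgi D, Sevekari A, Lee H, Moitra A and Risteski A 2023 Provable benefits of score matching, arXiv:2306.01993
\bibitem{Smedira26} Smedira D, Jayakumar A, Misra S, Vuffray M and Lokhov A Y 2026 Finite sample bounds for learning with score matching, arXiv:2605.14168
\bibitem{Bennett76} Bennett C H 1976 {\em J. Comput. Phys.} {\bf 22} 245
\bibitem{Ceylan18} Ceylan C and Gutmann M U 2018 Conditional noise-contrastive estimation of unnormalised models {\em Proc. ICML}
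\bibitem{Littlestone86} Littlestone N and Warmuth M K 1986 Relating data compression and learnability, technical report, University of California, Santa Cruz
\bibitem{Awerbuch08} Awerbuch B and Kleinberg R 2008 {\em J. Comput. Syst. Sci.} {\bf 74} 97
\bibitem{Cesa06} Cesa-Bianchi N and Lugosi G 2006 {\em Prediction, Learning, and Games} (Cambridge University Press)
\bibitem{Ren15} Ren Z, Sun T, Zhang C-H and Zhou H H 2015 {\em Ann. Stat.} {\bf 43} 991
\bibitem{Yu20} Yu M, Gupta V and Kolar M 2020 Simultaneous inference for pairwise graphical models with generalized score matching {\em J. Mach. Learn. Res.} {\bf 21}
\bibitem{Nguyen10} Nguyen X, Wainwright M J and Jordan M I 2010 {\em IEEE Trans. Inf. Theory} {\bf 56} 5847
\bibitem{Ginibre70} Ginibre J 1970 {\em Commun. Math. Phys.} {\bf 16} 310
\end{thebibliography}

\end{document}
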